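# Feasible Arm Identification One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In feasible arm identification, an agent with a fixed budget must decide which of $K$ arms have their $D$-dimensional mean in a convex set $P$. Katz-Samuels and Scott (2018) left open the version in which a pull reveals one chosen coordinate. Simulating their algorithm takes about $D^2H$ pulls, where $H$ is the sum of the inverse squared distances from the means to $\partial P$. For sub-Gaussian noise of known scale, we show that about $DH$ pulls suffice, up to logarithmic factors and an initial pass over the arms. This holds for **every** convex $P$ if the coordinates of each arm are exchangeable under an unknown prior. It holds for **every** instance if $P$ is permutation invariant, or is a box cut by a bounded number of linear constraints. With $k$ groups of exchangeable coordinates, or joint constraints of rank $k$, the budget for error $\delta$ is $D(k+\log(1/\delta))H$, which is optimal in the worst case up to logarithmic factors. For the orthant with $K=D$ arms and constant error, seeing the entire vector at each pull saves only logarithmic factors in the worst-case number of pulls. The proofs combine a deliberately unequal sampling design with a comparison inequality for convex functions of randomly permuted vectors.

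## 1. Introduction

In a pure exploration multi-armed bandit (MAB) problem, an agent samples from several distributions, called arms, and then answers a question about them. In feasible arm identification (Katz-Samuels and Scott, 2018), the arms are $D$-dimensional and the question is which means belong to a given polyhedron. The algorithm MD-APT from that work errs with probability roughly $5^D\exp(-cT/H)$ after $T$ pulls. Its guarantee therefore begins at about $DH$ observed vectors, or $D^2H$ observed numbers.

Often each number is paid for separately. In crowdsourcing, an arm is a worker, a coordinate is her skill at one task, and a test question measures one skill. Katz-Samuels and Scott end their paper by proposing this model. One factor of $D$ is unavoidable in it: even deciding whether a worker's average skill exceeds a threshold costs $DH$ questions. The second factor has a different source. It is the cost of estimating each mean in Euclidean norm, and it looks unavoidable too, because testing membership in an orthant from vector observations is almost as hard as estimating the mean (Blanchard et al., 2018).

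We show that, in wide generality, the second factor comes from measuring all coordinates equally often. Our design measures every coordinate coarsely and progressively smaller random subsets more finely. From these data we build a *surrogate* for the mean. The surrogate can be far from the mean in Euclidean norm. Nevertheless, if the coordinates are exchangeable, any fixed convex Lipschitz function takes almost the same value at the two points. Substituting the surrogate for the empirical mean in MD-APT replaces $5^D$ by a polynomial in $D$, at the cost of logarithmic factors in the exponent.

The table gives the number of pulls needed for constant error, up to logarithmic factors and the initial pass. Each entry is both an upper bound and a worst-case lower bound.

| Feedback | Feasible set | Instances | Pulls |
|---|---|---|---|
| whole vector | orthant | arbitrary | $DH$ |
| one coordinate | any permutation-invariant convex set | arbitrary | $DH$ |
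| one coordinate | any convex set | exchangeable within $g$ groups | $gDH$ |
| one coordinate | box and joint constraints of rank $r$ | arbitrary | $(r+1)DH$ |

The upper bound in the first row is that of MD-APT. Proofs appear in the supplementary material after the references.

## 2. Related Work

Locatelli et al. (2016) introduced the algorithm APT for scalar thresholding, and Katz-Samuels and Scott (2018) extended it to vector feedback. We keep their rule for choosing an arm, and Lemma 5 is their analysis of that rule with different constants. Our contribution concerns how an arm is measured and how its margin is estimated.

Coordinate feedback is a case of the general sampling problem of Chen et al. (2017). Their general bound multiplies an instance lower bound by a factor that is cubic in the number of scalar arms. Juneja and Krishnasamy (2019) study convex sets as the error probability tends to zero, and Degenne (2023) studies fixed budget error exponents. Neither limit sees the factor $5^D$. Mukherjee and Moharir (2026) find the best arm subject to a threshold on each attribute. Balagopalan et al. (2026) convert fixed confidence algorithms into fixed budget algorithms, which inherit the original dependence on dimension.

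The closest upper bound is another result of Chen et al. (2017): randomized unequal sampling distinguishes $\mu=0$ from $\|\mu\|_2\ge1$ with $\tilde O(D)$ pulls. Subsampling also finds one of many violated thresholds cheaply (Katz-Samuels and Jamieson, 2020). In both problems a single coordinate can witness the answer. For a general convex set no coordinate need do so, and the margin itself must be estimated.

Our design comes from multilevel Monte Carlo (Giles, 2008) and precision sampling (Andoni et al., 2011). Related methods estimate tail risks (Giles and Haji-Ali, 2019), particular functionals of a reservoir of arms (Wang et al., 2022), and symmetric norms of data streams (Błasiok et al., 2017). We need two further ingredients. The first is a bound, uniform over a family of functions, that depends only on the gradient at the unknown point. The second is a passage from order statistics to convex functions with no symmetry.

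Under equal sampling, nonsmooth convex functionals are hard to estimate and to test (Juditsky and Nemirovski, 2002; Cai and Low, 2011; Blanchard et al., 2018). Theorem 2 uses the moment-matching priors from this literature. Such priors have also been used against adaptive designs in linear bandits (*Optimal-Value Estimation in Linear Bandits*, 2026).

## 3. Setup

Let $D\ge2$, $[n]=\{1,\dots,n\}$, and $\Lambda=\lceil\log_2D\rceil+1$. The letters $c$ and $C$ denote positive universal constants. Lipschitz constants refer to the Euclidean norm.

There are $K$ arms. At each of $T$ rounds, the agent chooses a pair $(i,j)\in[K]\times[D]$ and observes an independent draw from a distribution $\nu_{ij}$ with mean $\mu_{ij}$. We assume that
$$\mathbb E_{X\sim\nu_{ij}}e^{\lambda(X-\mu_{ij})}\le e^{\lambda^2R^2/2}\quad\text{for all }\lambda\in\mathbb R,$$
where $R$ is known. We regard the successive draws from each pair as fixed in advance in a *sample table*. Under *vector feedback*, used only for comparison, a pull of arm $i$ returns a draw from $N(\mu_i,I)$.

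The set $P\subsetneq\mathbb R^D$ is closed and convex, with nonempty interior. Its signed distance
$$\phi(x)=\operatorname{dist}(x,P)-\operatorname{dist}(x,P^c)$$
is convex and 1-Lipschitz. Given a tolerance $\epsilon\ge0$, the output $\hat S\subset[K]$ is an *error* if it omits an arm with $\phi(\mu_i)\le-\epsilon$ or includes one with $\phi(\mu_i)>\epsilon$. As in Katz-Samuels and Scott (2018), the margins and the complexity are
$$\Delta_i=|\phi(\mu_i)|+\epsilon,\qquad H=\sum_{i\in[K]}\Delta_i^{-2}.$$

We consider two kinds of structure.

**Groups.** The agent knows a partition of $[D]$ into $g$ groups. Let $\Pi$ be the set of permutations that preserve every group. A set or function is *invariant* if $\Pi$ leaves it unchanged. A random instance is *exchangeable* if, for each $i$, the law of $(\nu_{i1},\dots,\nu_{iD})$ is unchanged by $\Pi$. The agent does not know this law, and no independence across arms or coordinates is assumed. For example, any fixed instance becomes exchangeable when its coordinates are relabeled by a uniform element of $\Pi$. When $g=D$, every instance is exchangeable.

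**Rank.** A polyhedron has *joint constraints of rank $r$* if
$$P=\{x\in\mathcal B:Ax\le b\},$$
where $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_D$ is a product of closed, possibly unbounded intervals and $A$ has rank $r$. We normalize the rows of $A$ to unit length. Thresholds on single coordinates do not count toward $r$.

## 4. Lower Bounds

In this section $\epsilon=0$ and the noise is Gaussian with variance one. The first bound shows that one factor of $D$ is needed for every fully symmetric set.

**Theorem 1.** *Let $P$ be invariant under all permutations of the coordinates, and let $\Delta>0$ be sufficiently small. For every $K$ and every algorithm, there is an instance with $H=K/\Delta^2$ on which*
$$\Pr(\text{error})\ge\tfrac14\exp\Big(-\frac{6T}{DH}\Big).$$

The second bound concerns the budget needed before the error drops below a constant.

**Theorem 2.** *Let $h>0$, and suppose that an algorithm errs with probability at most $1/4$ on every instance with $H\le h$.*

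*(a) Under vector feedback, with $P=(-\infty,0]^D$ and $K=D\ge64$,*
$$T\ge cDh/\log^3D.$$

*(b) Let $m\ge64$ be a power of two that divides $D$. There is a polyhedron with $m$ constraints such that, under coordinate feedback with $K=m$,*
$$T\ge c\,mDh/\log^3m.$$
*This polyhedron and the means used in the proof are invariant for a partition into $m$ groups.*

By part (a), an algorithm that always measures all coordinates of an arm together needs about $D^2h$ measurements on the orthant. Part (b) shows that, without structure, no choice of coordinates does better. For $m=D$, its polyhedron is a rotated orthant.

## 5. Algorithms

We first describe how one arm is measured, and omit its index.

**Sweeps.** For a group $G$ of size $d$, let $J=\lceil\log_2d\rceil$. For each $\ell\in[J]$, draw a list $U_\ell$ of $2^{J-\ell}$ independent uniform elements of $G$. The lists are drawn once, independently across levels, groups and arms. A *sweep* pulls coordinate $j$ exactly $2^{\ell(j)}$ times, where $\ell(j)$ is the highest level whose list contains $j$, or $0$ if there is none. It uses at most $d+J2^J\le2d\Lambda$ pulls in group $G$, and hence at most $2D\Lambda$ pulls in total.

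**Intervals.** After $n$ sweeps, put
$$\sigma=R/\sqrt n,\qquad w=2\sigma\sqrt\Lambda,\qquad w_\ell=2^{-\ell/2}w.$$
Let $X_j^\ell$ be the mean of the first $n2^\ell$ table entries for coordinate $j$. Let $I_j^0=[X_j^0-w,X_j^0+w]$. For $\ell\in[J]$, let $I_j^\ell$ be the closed subinterval of $I_j^{\ell-1}$ of length $2w_\ell$ whose center is nearest to $X_j^\ell$. The agent knows $I_j^\ell$ for $\ell\le\ell(j)$.

**Sums of convex functions.** For convex functions $\psi_j:\mathbb R\to\mathbb R$, $j\in G$, and a cap $B>0$, define
$$\xi_{j\ell}=\min_{I_j^\ell}\psi_j-\min_{I_j^{\ell-1}}\psi_j\ \ge0,$$
$$\hat\Psi_B[\psi]=\sum_{j\in G}\min_{I_j^0}\psi_j+\sum_{\ell=1}^J\sum_{j\in U_\ell}\min\{B,\ d\,2^{\ell-J}\xi_{j\ell}\}.\tag{1}$$
Lists are counted with multiplicity. This observable quantity estimates $\sum_{j\in G}\psi_j(\mu_j)$.

**The surrogate.** Write $x^\downarrow$ for $x$ sorted into nonincreasing order within each group. For $x\in\mathbb R^G$, the sum of the $k$ largest entries of $\pm x$ is
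$$S_k^\pm(x)=\min_t\Big\{kt+\sum_{j\in G}(\pm x_j-t)_+\Big\}.$$
Algorithm 1 estimates these sums and finds a vector consistent with them.

> **Algorithm 1** Surrogate $\tilde\mu$ (run in each group $G$)
>
> 1. For $k\in[d]$, integers $\Lambda\le q\le D$ and both signs, set $B=w\sqrt{\Lambda k/q}$ and
> $$\hat S^\pm_{k,q}=\min_t\big\{kt+\hat\Psi_B[x\mapsto(\pm x-t)_+]\big\}.$$
> 2. For $\Lambda\le q\le D+1$, let $Z_q$ be the set of nonincreasing $z\in\mathbb R^d$ with $\|z-(X^0_G)^\downarrow\|_\infty\le w$ and
> $$|S_k^\pm(z)-\hat S^\pm_{k,q'}|\le18w\sqrt{\Lambda kq'}\quad\text{for all }k\in[d],\ q\le q'\le D.$$
> 3. By a fixed rule, choose a point $z$ of the first nonempty $Z_q$.
> 4. **Return** the entries of $z$ arranged in the same order as those of $X_G^0$, breaking ties uniformly at random.

The set $Z_{D+1}$ is never empty. Step 1 minimizes piecewise linear functions of one variable, and each $Z_q$ is defined by linear inequalities. Thus Algorithm 1 runs in polynomial time. It does not depend on $P$.

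**Theorem 3.** *Let $f:\mathbb R^D\to\mathbb R$ be a fixed convex 1-Lipschitz function. Suppose that the instance is exchangeable, or that $f$ is invariant. After $n$ sweeps, for every $L\ge0$, with probability at least $1-e^{-L}$,*
$$|f(\tilde\mu)-f(\mu)|\le CR\,\Lambda^{3/2}\sqrt{\frac{g\Lambda+L}{n}}.$$
*For a random instance, the probability includes the draw of the instance.*

For $g=1$ and $T$ pulls, the error is of order $R\sqrt{D/T}$ up to logarithmic factors. This is the rate for the linear function $\sum_jx_j/\sqrt D$. In contrast, under equal sampling with unit Gaussian noise, the minimax error for $\|x\|_1/\sqrt D$ is of order $D/\sqrt{T\log D}$ (Cai and Low, 2011).

Algorithm 2 allocates sweeps to arms, given a rule for estimating $\phi(\mu_i)$.

> **Algorithm 2** ML-APT: Multilevel APT
>
> 1. Sweep each arm once. Let $n_i$ count the completed sweeps of arm $i$.
> 2. Whenever $n_i$ reaches a power of two, including $1$, recompute an estimate $\hat\phi_i$ of $\phi(\mu_i)$.
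> 3. Until the budget runs out, sweep an arm that minimizes $\sqrt{n_i}\,(|\hat\phi_i|+\epsilon)$.
> 4. **Return** $\hat S=\{i:\hat\phi_i\le0\}$.

**Theorem 4.** *Let $P$ be any convex set as in Section 3. Suppose that the instance is exchangeable, or that $P$ is invariant. For $T\ge4KD\Lambda$ and every $h>0$, ML-APT with $\hat\phi_i=\phi(\tilde\mu_i)$ satisfies*
$$\Pr(\text{error and }H\le h)\le K(\log_2T+1)\exp\Big(g\Lambda-\frac{T}{CR^2D\Lambda^4h}\Big).$$

For a fixed instance and invariant $P$, take $h=H$. The algorithm needs neither $T$ nor $H$. The bound does not depend on the number of facets of $P$ or on the smoothness of its boundary. For an explicit polyhedron, evaluating $\phi$ is a quadratic program, so the algorithm runs in polynomial time.

Next, we drop all symmetry and suppose that $P$ has joint constraints of rank $r$. It is not enough to test the box and the joint constraints separately, since a point can be near both sets and far from their intersection. We instead apply (1) to the Lagrangian dual of the projection onto $P$. Use the single group $G=[D]$, and let
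$$\psi_j(x;a)=\min_{y\in\mathcal B_j}\big\{\tfrac12(x-y)^2+ay\big\},\qquad B=40\Lambda w^2.$$
Define
$$\hat\phi=\Big(\sup_{\lambda\ge0}\Big\{\hat\Psi_B\big[\psi_j(\cdot\,;(A^t\lambda)_j)\big]-\lambda^tb\Big\}\Big)^{1/2}-\operatorname{dist}(X^0,P^c).\tag{2}$$
Taking $\lambda=0$ shows that the supremum is nonnegative.

**Theorem 5.** *Let $P$ have joint constraints of rank $r$. For $T\ge4KD\Lambda$ and every instance, ML-APT with the estimate (2) satisfies*
$$\Pr(\text{error})\le K(\log_2T+1)\exp\Big((r+1)\Lambda-\frac{T}{CR^2D\Lambda^3H}\Big).$$

We do not claim that (2) can be computed in time polynomial in $r$.

Up to logarithmic factors, Theorem 1 shows that the term $T/(DH)$ in Theorems 4 and 5 cannot be improved. Theorem 2(b) shows the same for the terms $g$ and $r$. Finally, on the orthant with $K=D$ and constant error, Theorem 2(a) shows that vector feedback needs as many pulls in the worst case as ML-APT does, up to logarithmic factors and the initial pass.

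## 6. Analysis

The first step removes the noise. Let $\mu_j^\circ$ be the point of $I_j^J$ nearest to $\mu_j$. It lies in every interval for coordinate $j$. It depends on the sample table but not on the lists.

**Lemma 1.** *With probability at least $1-e^{-L}$, $\|\mu-\mu^\circ\|_2\le2\sigma\sqrt{L+1}$.*

The second step controls (1). Because (1) minimizes over each interval, its error depends only on the slope at $\mu^\circ$, however sharply the functions bend nearby. Call convex functions $\psi_j(\cdot\,;a)$, $a\in\mathbb R$, a *monotone family* if their right derivative at each point is nondecreasing in $a$.

**Lemma 2.** *Fix the sample table, a monotone family for each $j\in G$, a subspace $V\subset\mathbb R^G$ of dimension $r$, and $B>0$. With probability at least $1-e^{-L}$ over the lists, for all $a\in V$ and all $u$ with $u_j\in\partial\psi_j(\mu_j^\circ;a_j)$,*
$$\Big|\hat\Psi_B[\psi_j(\cdot\,;a_j)]-\sum_{j\in G}\psi_j(\mu_j^\circ;a_j)\Big|\le\frac{10\Lambda w^2\|u\|_2^2}{B}+B(L+3r\Lambda+3).$$

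It follows that the sorted surrogate is accurate in every monotone direction. Let $\mathcal C$ be the cone of vectors that are nonincreasing within each group, and let
$$\|v\|_{\rm mon}=\sup\{|\langle a,v\rangle|:a\in\mathcal C,\ \|a\|_2\le1\}.$$

**Lemma 3.** *Always $\|\tilde\mu-\mu^\circ\|_\infty\le2w$. With probability at least $1-e^{-L}$,*
$$\|\tilde\mu^\downarrow-(\mu^\circ)^\downarrow\|_{\rm mon}\le73\,w\Lambda\sqrt{g\Lambda+L}.$$

The third step is the main one. After a random relabeling, these two weak forms of closeness control any convex function. There is no dependence on the dimension or on the range of the entries.

**Lemma 4.** *Let $x,y\in\mathbb R^D$, let $f$ be convex and 1-Lipschitz, and let $\pi$ be uniform on $\Pi$. With probability at least $1-26e^{-L}$,*
$$|f(\pi x)-f(\pi y)|\le\|x^\downarrow-y^\downarrow\|_{\rm mon}+72\|x-y\|_\infty\sqrt L.$$

The reason is that the gradient of a convex function at a randomly permuted point is ordered like the point, up to sub-Gaussian fluctuations. Our proof of this fact is a discrete analogue of the change of variables for a monotone map.

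The last step converts accurate margins into correct answers.

**Lemma 5.** *Suppose that $|\hat\phi_i-\phi(\mu_i)|\le\frac12|\phi(\mu_i)|+\omega/\sqrt{n_i}$ for all $i$ throughout the run. If ML-APT completes $N\ge2K$ sweeps and $N>512\,\omega^2H$, then it makes no error.*

## 7. Conclusion

We determined, up to logarithmic factors, the worst-case budget for feasible arm identification with coordinate feedback, in terms of the number of exchangeable groups or the rank of the joint constraints. When either is small, unequal sampling saves a factor of about $D$ in the worst case over any method that measures whole vectors.

Several questions remain. We have not optimized the logarithmic factors or run experiments. Our bounds are optimal over classes of instances with a given $H$, and particular instances can be much easier. Some natural sets, such as $\{x_1\le\dots\le x_D\}$, have high rank and no symmetry. For arbitrary means, our theorems give only about $D^2H$ pulls for them.

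# Supplementary Material

## A. Proofs of the Lower Bounds

**Proof of Theorem 1.** Split the coordinates into blocks of sizes $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$. Let $W$ be the plane of vectors that are constant on each block. Averaging the permutations of an interior point of $P$ shows that $W$ meets the interior of $P$. Also $W\not\subset P$, since otherwise $P$ would contain the span of all permuted copies of $W$, which is $\mathbb R^D$. Hence, for small $\Delta$, some $x\in W$ has $\phi(x)=-\Delta$.

Let $x+\Delta a$ be a nearest boundary point, with $\|a\|_2=1$. A supporting hyperplane there is tangent to the ball of radius $\Delta$ around $x$, so $\phi(x+2\Delta a)=\Delta$. By symmetry, the same holds with $\tau a$ in place of $a$ for any permutation $\tau$ within blocks.

In the base instance, every arm has mean $x$. In alternative $(i,\tau)$, arm $i$ has mean $x+2\Delta\tau a$ instead. All these instances have $H=K/\Delta^2$. If $N_{ij}$ counts the pulls of $(i,j)$, the Kullback–Leibler divergence from the base transcript to the alternative is
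$$2\Delta^2\sum_j\mathbb E[N_{ij}](\tau a)_j^2.$$
The average of $(\tau a)_j^2$ over $\tau$ is at most $1/\lfloor D/2\rfloor\le3/D$. So some alternative has divergence at most $6\Delta^2T/(DK)=6T/(DH)$. Apply the Bretagnolle–Huber inequality $Q(E)+Q'(E^c)\ge\frac12e^{-\mathrm{KL}(Q,Q')}$ to $E=\{i\notin\hat S\}$. ∎

**Proof of Theorem 2.** In case (a), let $m=D$, $v_k=e_k$ and $\kappa=1$. In case (b), split the coordinates into $m$ equal groups. Form $v_k$ from row $k$ of an $m\times m$ Hadamard matrix by repeating each entry across a group and dividing by $\sqrt D$, and let $\kappa=1/D$. In both cases $v_1,\dots,v_m$ are orthonormal, and we take
$$P=\{x:\langle v_k,x\rangle\le0\text{ for all }k\in[m]\}.$$

*The priors.* We use the following fact (Juditsky and Nemirovski, 2002; Blanchard et al., 2018, eq. (6.5)). For every integer $M\ge1$ and every $\beta>0$, there are two probability measures with the same first $M$ moments. One is supported on $[-\beta,0]$. The other is supported on $[-\beta,0]\cup\{\beta/(4M^2)\}$ and gives the last point mass at least $1/2$.

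Take $M=\lceil\log_2(8m)\rceil$ and $\beta=8M^2$, and shift both measures by $-1$. This gives $\rho_0$ on $[-8M^2-1,-1]$ and $\rho_1$ on that interval together with the point $1$.

Let $s^2=5/h$ and $\mu_i=s\sum_k\zeta_{ik}v_k$. Under the prior $Q_0$, all $\zeta_{ik}$ are independent with law $\rho_1$. Under $Q_i$, those of arm $i$ have law $\rho_0$ instead.

An arm drawn from $\rho_0$ is feasible with margin at least $s$. By Hoeffding's inequality, an arm drawn from $\rho_1$ is infeasible with squared margin at least $s^2m/4$, except with probability $e^{-m/8}$. Since $me^{-m/8}<1/32$, under each prior these statements hold for all arms with probability at least $31/32$. When they hold, $H\le5/s^2=h$.

Let $N_i$ count the pulls of arm $i$. Choose $i$ with $\mathbb E_{Q_0}N_i\le T/m$. Put $n=\lfloor4T/m\rfloor$ and $E=\{N_i\le n,\ i\notin\hat S\}$. Markov's inequality and the hypothesis give
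$$Q_0(E)-Q_i(E)\ge\Big(1-\frac14-\frac14-\frac1{32}\Big)-\Big(\frac14+\frac1{32}\Big)=\frac3{16}.\tag{3}$$

*Changing one coefficient.* Pass from $Q_0$ to $Q_i$ by changing the law of one $t=\zeta_{ik}$ at a time, and condition on all other coefficients. Halt the algorithm if it requests pull $n+1$ of arm $i$. Then add pulls of that arm until there are exactly $n$. This experiment determines $E$.

Each pull of arm $i$ has Fisher information $\kappa s^2$ about $t$, whichever coordinate is chosen. Put $\iota=n\kappa s^2$ and $t_0=-4M^2$. The likelihood ratio of $t$ to $t_0$ is
$$\exp\big((t-t_0)Y-(t-t_0)^2\iota/2\big)$$
for a statistic $Y$ that does not depend on $t$. It has mean one for every real $t$, so $Y\sim N(0,\iota)$ under $t_0$. The inner product of the likelihood ratios for $t$ and $t'$ is therefore $e^{\iota(t-t_0)(t'-t_0)}$.

On both supports, $|t-t_0|\le5M^2$. By Cauchy–Schwarz and the matching moments, the probability of $E$ changes by at most
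$$\frac12\Big[\sum_{l>M}\frac{\iota^l}{l!}\Big(\int(t-t_0)^l\,d(\rho_0-\rho_1)\Big)^2\Big]^{1/2}\le\Big[\sum_{l>M}\frac{(25M^4\iota)^l}{l!}\Big]^{1/2}.$$
If $\iota\le1/(275M^3)$, then $l!\ge(l/e)^l$ shows that term $l$ is at most $4^{-l}$. The change is then at most $2^{-M}$, and the $m$ changes total at most $1/8$. This contradicts (3). Hence $\iota>1/(275M^3)$, which gives
$$T>\frac{mh}{5500\,\kappa M^3}.\qquad∎$$

## B. Proofs of the Lemmas

**Proof of Lemma 1.** The upper endpoint of $I_j^\ell$ is at least the smaller of $X_j^\ell+w_\ell$ and the upper endpoint of $I_j^{\ell-1}$. The analogous statement holds for lower endpoints. By induction,
$$\delta_j:=|\mu_j-\mu_j^\circ|\le\max_{0\le\ell\le J}\big(|X_j^\ell-\mu_j|-w_\ell\big)_+.$$
There are at most $\Lambda$ levels, so for $t\ge0$,
$$\Pr(\delta_j>t)\le2\Lambda e^{-(w^2+t^2)/(2\sigma^2)}\le D^{-1}e^{-t^2/(2\sigma^2)}.$$
Integrating gives $\mathbb Ee^{\delta_j^2/(4\sigma^2)}\le1+1/D$. Given the instance, the $\delta_j$ are independent. Hence $\mathbb Ee^{\|\mu-\mu^\circ\|_2^2/(4\sigma^2)}\le e$, and Markov's inequality applies. ∎

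**Proof of Lemma 2.** *Bias.* Since $\mu_j^\circ\in I_j^\ell$, convexity gives
$$0\le\psi_j(\mu_j^\circ)-\min_{I_j^\ell}\psi_j\le2w_\ell|u_j|.$$
In particular, $\xi_{j\ell}\le2w_{\ell-1}|u_j|$.

Without the caps, the expectation of (1) telescopes to $\sum_j\min_{I_j^J}\psi_j$. This differs from $\sum_j\psi_j(\mu_j^\circ)$ by at most
$$2w_J\|u\|_1\le2w\|u\|_2\le w^2\|u\|_2^2/B+B.$$
The second moments of the uncapped random terms sum to
$$\sum_{\ell=1}^Jd\,2^{\ell-J}\sum_j\xi_{j\ell}^2\le8Jw^2\|u\|_2^2=:v.$$
Since $(y-B)_+\le y^2/(4B)$, the caps change the expectation by at most $v/(4B)$.

*Discretization.* Round each capped value down to a multiple of $B/(2d)$. There are fewer than $2d$ random terms, so rounding changes the centered sum by at most $B$. It does not increase second moments.

We count the rounded arrays, indexed by $(j,\ell)$, that arise as $a$ ranges over $V$. If $I_j^{\ell-1}=[\alpha,\beta]$ and $I_j^\ell=[\alpha',\beta']$, convexity gives
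$$\xi_{j\ell}=\max\Big\{\int_\alpha^{\alpha'}(\psi_j')_+\,,\ \int_{\beta'}^{\beta}(-\psi_j')_+\Big\}.$$
The first integral is nondecreasing in $a_j$ and the second is nonincreasing. So every sublevel set of a rounded entry is an interval in $a_j$. The entry is thus determined by the position of $a_j$ relative to at most $4d$ points.

The whole array is therefore determined by the signs of $N\le4d^2J$ affine functions on $V$. An arrangement of $N$ hyperplanes in dimension $r$ has at most $\sum_{i\le r}2^i\binom Ni\le(2N+1)^r$ faces. Since $2N+1\le8^{J+1}$, there are at most $e^{3r\Lambda}$ arrays.

*Concentration.* For a fixed array, the random terms are independent and lie in $[0,B]$. Let $\bar v$ be the sum of their second moments. Use $e^y\le1+y+y^2$ for $|y|\le1$ and Chernoff's bound with parameter $\pm1/B$. The centered sum exceeds $\bar v/B+BL'$ in absolute value with probability at most $2e^{-L'}$.

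Take $L'=L+3r\Lambda+1$ and a union bound over the arrays. For every $a$ and $u$, the corresponding array has $\bar v\le v$. The errors above add to at most
$$(10J+1)\,w^2\|u\|_2^2/B+B(L+3r\Lambda+3).\qquad∎$$

**Proof of Lemma 3.** Both $\tilde\mu$ and $\mu^\circ$ are within $w$ of $X^0$ in every coordinate, which gives the first claim. For the second, condition on the table. Fix a group and write $x=(\mu_G^\circ)^\downarrow$.

*The estimated sums.* Fix $k$ and $q$, and consider the plus sign. The minus sign is symmetric. Apply Lemma 2 to the family $(\,\cdot+a)_+$, with $V$ the constant vectors and confidence parameter $3q$. If $\|u\|_2^2\le k$, its error is at most
$$10\Lambda w^2k/B+8qB=18w\sqrt{\Lambda kq}=:\theta.$$
At $t=x_k$ there is a subgradient with $\|u\|_2^2\le k$. Hence $\hat S_{k,q}^+\le S_k^+(x)+\theta$.

Apply Lemma 2 again, now with $\psi_j=0$ outside a set $F$ of $k$ largest coordinates of $\mu_G^\circ$. This change can only decrease (1), and now $\|u\|_2^2\le k$ for every $t$. So for every $t$,
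$$kt+\hat\Psi_B[(\cdot-t)_+]\ge kt+\sum_{j\in F}(\mu_j^\circ-t)_+-\theta\ge S_k^+(x)-\theta.$$
Thus $|\hat S_{k,q}^+-S_k^+(x)|\le\theta$, except with probability $2e^{-3q}$.

Sorting is a contraction in $\ell_\infty$, so $x\in Z_{D+1}$. Let $q_G$ be the least $q$ with $x\in Z_q$. For integers $q\ge\Lambda$,
$$\Pr(q_G>q)\le4d\sum_{q'\ge q}e^{-3q'}\le e^{-q}.\tag{4}$$

*Monotone directions.* The sets $Z_q$ increase with $q$, so the chosen $z$ also lies in $Z_{q_G}$. If $q_G\le D$, the sums of the first $k$ and of the last $k$ entries of $z-x$ are each at most $\rho\sqrt k$ in absolute value, where $\rho=36w\sqrt{\Lambda q_G}$.

Let $a$ be nonincreasing, with positive and negative parts $a^+$ and $a^-$. Summation by parts and $\sum_{k\le d}1/k\le\Lambda$ give
$$|\langle a^+,z-x\rangle|\le\rho\sum_ka_k^+\big(\sqrt k-\sqrt{k-1}\big)\le\rho\sqrt\Lambda\,\|a^+\|_2.$$
The same bound holds for $a^-$, summing from the other end. Hence
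$$|\langle a,z-x\rangle|\le51\,w\Lambda\sqrt{q_G}\,\|a\|_2.$$
This also holds when $q_G=D+1$, because $\|z-x\|_2\le2w\sqrt D$.

By Cauchy–Schwarz over the groups, the norm in the lemma is at most $51w\Lambda(\sum_Gq_G)^{1/2}$. Given the table, the $q_G$ are independent, and (4) gives $\mathbb Ee^{q_G/2}\le e^{\Lambda/2}+2\le e^\Lambda$. So $\sum_Gq_G\le2(g\Lambda+L)$ with probability at least $1-e^{-L}$. ∎

**Proof of Lemma 4.** Applying one element of $\Pi$ to both vectors, we may assume that $x=x^\downarrow$. Put $\delta=\|x-y\|_\infty$, and assume $\delta>0$.

We use the following representation twice. Fix $Q$ disjoint pairs $(i_p,j_p)$, each inside one group. Write $\pi=\pi_0\tau_\eta$, where $\pi_0$ is uniform on $\Pi$, $\eta\in\{\pm1\}^Q$ is independent and uniform, and $\tau_\eta$ swaps the pairs with $\eta_p=-1$. Given $\pi_0$, any vector $z$ satisfies
$$\pi z=z_0+\sum_p\eta_p\rho_pv_p,\qquad\rho_p=\tfrac12(z_{i_p}-z_{j_p}),\quad v_p=\pi_0(e_{i_p}-e_{j_p}),\tag{5}$$
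where $z_0$ does not depend on $\eta$. The $v_p$ are orthogonal and have length $\sqrt2$.

*Step 1: the gradient respects the order.* Fix a selection $\gamma(z)\in\partial f(z)$. Suppose that $i_p<j_p$ for all $p$, and let $v=\sum_p(e_{i_p}-e_{j_p})$. We claim that
$$\mathbb E\exp\big(-\lambda\langle\gamma(\pi x),\pi v\rangle\big)\le e^{\lambda^2}\quad\text{for all }\lambda\ge0.\tag{6}$$

Condition on $\pi_0$ and use (5) with $z=x$, so that all $\rho_p\ge0$. Let $\Gamma_p(\eta)=\langle\gamma(\pi x),v_p\rangle$. Then $\sum_p\Gamma_p^2\le2$, and the inner product in (6) is $\sum_p\eta_p\Gamma_p(\eta)$. Monotonicity of subgradients gives
$$\sum_p\rho_p(\eta_p-\eta'_p)\big(\Gamma_p(\eta)-\Gamma_p(\eta')\big)\ge0.$$
It follows that, for $\eta\ne\eta'$, some $p$ has $\eta_p\ne\eta'_p$ and $\eta_p\Gamma_p(\eta)\ge\eta_p\Gamma_p(\eta')$. (If $\rho_p=0$ wherever the signs differ, then $\Gamma(\eta)=\Gamma(\eta')$ and any such $p$ will do.) That coordinate separates the two corresponding shifted orthants
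$$O_\eta=\{t\in\mathbb R^Q:\eta_pt_p>2\lambda\eta_p\Gamma_p(\eta)\text{ for all }p\}.$$
So the sets $O_\eta$ are pairwise disjoint. Under a product of standard logistic distributions, $O_\eta$ has probability
$$\prod_p\frac1{1+e^{2\lambda\eta_p\Gamma_p}}=2^{-Q}\prod_p\frac{e^{-\lambda\eta_p\Gamma_p}}{\cosh(\lambda\Gamma_p)}\ge2^{-Q}\exp\Big(-\lambda\sum_p\eta_p\Gamma_p-\lambda^2\Big).$$
These probabilities sum to at most one, which proves (6).

The dual cone $\mathcal C^*$ consists of the vectors whose partial sums within each group are nonnegative and end at zero. The polytope $\mathcal C^*\cap[-1,1]^D$ has an interval constraint matrix, which is totally unimodular. Its vertices thus have entries in $\{0,\pm1\}$. In a vertex, each $+1$ can be matched to a later $-1$ in the same group, so every vertex has the form of $v$ above. By convexity of the exponential, (6) holds for all $v\in\mathcal C^*\cap[-1,1]^D$. For each such $v$, taking $\lambda=\sqrt L$ gives
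$$\Pr\big(\langle\gamma(\pi x),\pi v\rangle<-2\sqrt L\big)\le e^{-L}.\tag{7}$$

*Step 2: comparing $x$ with $y^\downarrow$.* Let $b=y^\downarrow-x$, so that $\|b\|_\infty\le\delta$. Let $a$ be the Euclidean projection of $-b$ onto $\mathcal C$. Moreau's decomposition gives $a+b\in\mathcal C^*$ and $\|a\|_2\le\|b\|_{\rm mon}$. The entries of $a$ are averages of entries of $-b$, so $\|a+b\|_\infty\le2\delta$.

Apply (7) to $v=(a+b)/(2\delta)$. With probability at least $1-e^{-L}$,
$$f(\pi y^\downarrow)-f(\pi x)\ge\langle\gamma(\pi x),\pi b\rangle\ge-\|b\|_{\rm mon}-4\delta\sqrt L.$$
Both vectors are sorted, so their roles can be exchanged. With probability at least $1-2e^{-L}$,
$$|f(\pi y^\downarrow)-f(\pi x)|\le\|b\|_{\rm mon}+4\delta\sqrt L.\tag{8}$$

*Step 3: comparing $y^\downarrow$ with $y$.* We have $\|y-y^\downarrow\|_\infty\le2\delta$. Cut the line into cells $[2\delta k,2\delta(k+1))$. In passing from $y$ to $y^\downarrow$, each coordinate crosses at most one cell boundary. In each group, equally many coordinates cross a given boundary upward and downward, since the multiset of values is unchanged.

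Pair these coordinates and swap their $y$-values. Every coordinate now holds a value in its final cell. What remains is a permutation within cells and groups, and every permutation is a product of two involutions. Thus three rounds of disjoint swaps turn $y$ into $y^\downarrow$, and each swap exchanges values at most $4\delta$ apart.

Consider one round, which takes $z$ to $z'$. In (5), $|\rho_p|\le2\delta$, and $\pi z'$ is obtained from $\pi z$ by replacing $\eta$ with $-\eta$. So $f(\pi z)=F(\eta)$ and $f(\pi z')=F(-\eta)$ for a convex $2\sqrt2\,\delta$-Lipschitz function $F$.

Talagrand's (1996) inequality states that a convex $\alpha$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $4\alpha\sqrt L$ with probability at most $4e^{-L}$. Hence $|F(\eta)-F(-\eta)|\le16\sqrt2\,\delta\sqrt L$, except with probability $8e^{-L}$. Over the three rounds,
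$$|f(\pi y)-f(\pi y^\downarrow)|\le68\,\delta\sqrt L,$$
except with probability $24e^{-L}$. Combine this with (8). ∎

**Proof of Lemma 5.** The index of an arm with $n$ sweeps lies between $\frac12\sqrt n\,\Delta_i-\omega$ and $\frac32\sqrt n\,\Delta_i+\omega$.

The final counts satisfy $\sum_i(n_i-1)\ge N/2$, so some arm $k$ has $n_k-1\ge N/(2H\Delta_k^2)$. When its last completed sweep was chosen, its index was at least $\sqrt{N/(8H)}-\omega>7\omega$. Every other index was at least as large. Hence every arm ends with $\sqrt{n_i}\,\Delta_i>4\omega$.

If $|\phi(\mu_i)|\ge\epsilon$, then $|\phi(\mu_i)|\ge\Delta_i/2>2\omega/\sqrt{n_i}$. So $|\hat\phi_i-\phi(\mu_i)|<|\phi(\mu_i)|$, and $\hat\phi_i$ has the correct sign. ∎

## C. Proofs of the Upper Bounds

**Proof of Theorem 3.** Fix an instance and let $\pi$ be an independent uniform element of $\Pi$. Apply Lemma 4 conditionally, with $x=\mu^\circ$ and $y=\tilde\mu$. Together with Lemmas 1 and 3, it gives
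$$|f(\pi\tilde\mu)-f(\pi\mu)|\le2\sigma\sqrt{L+1}+73w\Lambda\sqrt{g\Lambda+L}+144w\sqrt L$$
with probability at least $1-28e^{-L}$. Replacing $L$ by $L+4$ yields the stated bound for this difference.

If $f$ is invariant, the difference equals $|f(\tilde\mu)-f(\mu)|$.

Suppose instead that the instance is exchangeable. Relabeling the table, the lists and the tie-breaking order by $\pi$ leaves every $Z_q$ unchanged and turns the output into $\pi\tilde\mu$. The lists and the tie-breaking order have invariant laws. So $(\pi\mu,\pi\tilde\mu)$ has the same law as $(\mu,\tilde\mu)$. ∎

**Proof of Theorem 4.** The estimate after a fixed number of sweeps does not depend on when those sweeps occur. Apply Theorem 3 with $f=\phi$ to every arm and every power of two up to $T$. Each current estimate uses at least $n_i/2$ sweeps. So, except with probability $K(\log_2T+1)e^{-L}$, the hypothesis of Lemma 5 holds with
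$$\omega^2=CR^2\Lambda^3(g\Lambda+L).$$

The algorithm completes
$$N\ge\Big\lfloor\frac{T}{2D\Lambda}\Big\rfloor\ge\max\Big\{2K,\ \frac{T}{4D\Lambda}\Big\}$$
sweeps. Take $L=T/(C'R^2D\Lambda^4h)-g\Lambda$ for a sufficiently large universal constant $C'$. If $L<0$, the claim is trivial. Otherwise $N>512\,\omega^2H$ whenever $H\le h$, and Lemma 5 applies. ∎

**Proof of Theorem 5.** The derivative of $\psi_j(\cdot\,;a)$ at $x$ is $x-\operatorname{Proj}_{\mathcal B_j}(x-a)$, so these functions form a monotone family.

*The first term of (2).* Let $p$ be the projection of $\mu^\circ$ onto $P$, and let $\delta=\|\mu^\circ-p\|_2$. For $\lambda\ge0$, define
$$F(\lambda)=\sum_j\psi_j\big(\mu_j^\circ;(A^t\lambda)_j\big)-\lambda^tb=\min_{y\in\mathcal B}\big\{\tfrac12\|\mu^\circ-y\|_2^2+\lambda^t(Ay-b)\big\}.$$
Let $y_\lambda$ be the minimizer. The gradient in Lemma 2 is $u=\mu^\circ-y_\lambda$. Strong convexity and $Ap\le b$ give the first of the two bounds
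$$F(\lambda)\le\tfrac12\delta^2-\tfrac12\|p-y_\lambda\|_2^2,\qquad\|u\|_2^2\le2\delta^2+2\|p-y_\lambda\|_2^2,\tag{9}$$
and the triangle inequality gives the second. By quadratic programming duality, some $\lambda^*$ has $F(\lambda^*)=\delta^2/2$. By (9), $y_{\lambda^*}=p$, so $\|u\|_2=\delta$ at $\lambda^*$.

Let $\hat F(\lambda)$ be the expression in braces in (2). Apply Lemma 2 with $V$ the row space of $A$. With probability at least $1-e^{-L}$, for all $\lambda\ge0$,
$$|\hat F(\lambda)-F(\lambda)|\le\tfrac14\|u\|_2^2+E,\qquad E=160\Lambda^2\sigma^2(L+3r\Lambda+3).$$
By (9), $\hat F(\lambda)\le\delta^2+E$ for every $\lambda$. Also $\hat F(\lambda^*)\ge\delta^2/4-E$. So the first term of (2) lies between $\delta/2-\sqrt E$ and $\delta+\sqrt E$. By Lemma 1, $\delta$ is within $2\sigma\sqrt{L+1}$ of $\operatorname{dist}(\mu,P)$, except with probability $e^{-L}$.

*The second term of (2).* The quantity $\operatorname{dist}(x,P^c)$ is the positive part of the smallest constraint slack at $x$. Every constraint normal is a signed coordinate vector or a unit vector in $V$. Take a union bound over the $2D$ signed coordinate vectors and a $\frac12$-net of the unit sphere of $V$ of size at most $5^r$. Except with probability $e^{-L}$,
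$$|\operatorname{dist}(X^0,P^c)-\operatorname{dist}(\mu,P^c)|\le2\sigma\sqrt{2\big(L+\log(5^r+2D)\big)}.$$

Combine the three events and replace $L$ by $L+2$. With probability at least $1-e^{-L}$,
$$|\hat\phi-\phi(\mu)|\le\tfrac12|\phi(\mu)|+CR\Lambda\sqrt{\frac{(r+1)\Lambda+L}{n}}.$$
The argument for Theorem 4 now applies with $\omega^2=CR^2\Lambda^2((r+1)\Lambda+L)$ and $L=T/(C'R^2D\Lambda^3H)-(r+1)\Lambda$. ∎
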